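\documentclass[a4paper,12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb,geometry,hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathbb T}
\newcommand{\C}{\mathcal C}
\newcommand{\Z}{\mathcal Z}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\LL}{\mathcal L}
\newcommand{\ep}{\varepsilon}
\newcommand{\dd}{\mathrm d}
\newcommand{\na}{\nabla}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\erf}{erf}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assu}{Assumption}

\title{Switched diffusion processes in generic potentials at low temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the low temperature limit of the switched process of Journel and Monmarché, which alternates at a fixed rate $\nu$ between a noisy gradient descent and a noisy saddle point search. For an open and dense set of smooth potentials on a torus of any dimension, its invariant measure concentrates on the set of local minimizers and index-1 saddle points. From such a point, the mean exit time of a small ball is equivalent to $\nu\log^2(1/\ep)/(4\lambda_1^2)$, where $\ep$ is the temperature and $\lambda_1$ the lowest Hessian eigenvalue. If moreover the drift is made Lipschitz at eigenvalue crossings, the process converges, in logarithmic coordinates and on the time scale $\log^2(1/\ep)$, to a Brownian motion on a finite, possibly disconnected graph whose edges are these critical points. For generic potentials close to a steep straight valley, with any number of wells and barriers of any height, the mean transition times of the unmodified process along the valley are equivalent to constants times $\log^2(1/\ep)$.
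\end{abstract}

\section{Introduction}

\subsection{Overview}

The low temperature behaviour of the overdamped Langevin diffusion in a potential $U$ is well understood. Its invariant measure concentrates on the global minimizers, and it jumps between wells after times of order $e^{c/\ep}$, given by the Eyring--Kramers formula \cite{BEGK}. To avoid these long waits, Journel and Monmarché \cite{JM} proposed to switch at random between the Langevin dynamics and a noisy saddle point search. They proved ergodicity at each fixed temperature. Their experiments suggest that the invariant measure charges both minimizers and saddle points, and that transitions between wells can be much faster. We determine, for generic potentials, what replaces the Langevin picture.

The mechanism is the following. Near a minimizer or an index-1 saddle point, both dynamics contract every direction but the lowest eigendirection of the Hessian. In that direction, one contracts and the other expands \emph{at the same rate}. The logarithm of the distance to the critical point thus behaves as a symmetric random walk between the noise level $\log\sqrt\ep$ and $0$, and the process spends almost all its time in such walks. In the limit, each of these critical points is stretched into an edge, while the rest of the space, energy barriers included, is reduced to gluing conditions between the edges.

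We define the processes in Section~\ref{s:proc}, state the results in Section~\ref{s:res} and discuss earlier work in Section~\ref{s:rel}. Section~\ref{s:theory} contains the general proofs. Section~\ref{s:models} identifies the limit for two models.

\subsection{The stochastic processes}\label{s:proc}

Let $U$ be a smooth function on $\T^d=(\R/2\pi\mathbb Z)^d$. Let $\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $\na^2U$, and $v_1,\dots,v_d$ a measurable choice of orthonormal eigenvectors. Write $\C$ for the set of critical points and $\Z\subset\C$ for those of index $0$ or $1$. The idealised switched process (ISP) of \cite{JM} solves
\begin{equation}\label{e:isp}
\dd X_t=H_{\sigma_t}(X_t)\dd t+\sqrt{2\ep}\,\dd B_t,
\end{equation}
where $\sigma_t\in\{-1,1\}$ changes sign at rate $\nu>0$, independently of the Brownian motion $B$, and
\begin{equation}\label{e:H}
H_-=-\na U,\qquad H_+=-(I-2v_1v_1^T)\na U.
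\end{equation}
More generally, we allow $H_+$ to be any bounded measurable field that is given by \eqref{e:H} in a neighbourhood of $\C$. By \cite[Section 2]{JM}, the process is well defined and has a unique invariant probability measure $\mu_\ep$. Throughout, $U$, $H_+$ and $\nu$ are fixed, and
\[L=\log(1/\sqrt\ep).\]

\begin{assu}\label{a:gen}
At each critical point, the numbers $\sum_km_k\lambda_k$, for $m\in\{0,1,2,3\}^d$ with $\sum_km_k\le3$, are pairwise distinct, and $\na^3U[v_1,v_k,v_l]\ne0$ for all $k\ge2$ and $l\ge1$.
\end{assu}

In particular $U$ is a Morse function. The assumption holds on an open and dense subset of $C^\infty(\T^d)$, since the Taylor coefficients of a Morse function at its finitely many critical points can be perturbed freely.

\begin{assu}\label{a:lip}
The field $H_+$ is Lipschitz.
\end{assu}

The field \eqref{e:H} may be discontinuous where $\lambda_1=\lambda_2$. For small $r_*>0$, an admissible Lipschitz version is
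\begin{equation}\label{e:reg}
H_+=-\na U+2\min\Big(1,\frac{\lambda_2-\lambda_1}{r_*}\Big)v_1v_1^T\na U,
\end{equation}
because $(\lambda_2-\lambda_1)v_1v_1^T$ is the positive part of the matrix $\lambda_2I-\na^2U$. The piecewise linear regularisation of \cite[Section 1.3]{JM}, with a small threshold, is also admissible when $\lambda_1<\lambda_3$ everywhere.

Under both assumptions we define a graph, which does not depend on $\nu$.

\emph{Edges.} For $z\in\Z$, set $\ell_z=1/|\lambda_1(z)|$. The edge of $z$ is $\{z\}\times[-\ell_z,\ell_z]$, and its ends are denoted by $e=(z,\pm)$. Exactly one of the two fields is unstable at $z$, namely $H_+$ at a minimizer and $H_-$ at a saddle point. Let $\Gamma_e$ be its orbit which leaves $z$ in the direction $\pm v_1(z)$.

\emph{Vertices.} Call a subset of $\T^d\setminus\C$ invariant if it is non-empty, relatively closed and forward invariant under both flows. The vertices are the minimal invariant sets $K$. We shall see that they are finitely many and disjoint, and that each contains some $\Gamma_e$. The end $e$ is attached to $K$, written $e\sim K$, if $\Gamma_e\subset K$. An end attached to no vertex is called loose.

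\emph{The limit process.} Suppose given weights $p_e>0$ on the attached ends, with $\sum_{e\sim K}p_e=1$, and for each end a probability vector $(h_K(e))_K$, with $h_K(e)=1$ if $e\sim K$. The \emph{graph Brownian motion} $Y$ is a standard Brownian motion inside the edges. At a vertex it behaves as a Walsh Brownian motion with weights $p_e$ \cite{FW,FS}. On reaching a loose end $e$, it jumps to $K$ with probability $h_K(e)$. We regard $Y$ as a continuous process in the bouquet of circles $\mathbb G$ obtained by identifying all the ends to a single point $*$.

Finally, define $\pi_\ep:\T^d\to\mathbb G$ as follows. For $x$ in a fixed small ball around $z\in\Z$,
\[
\pi_\ep(x)=\Big(z,\ \pm\frac{\ell_z}{L}\log_+\frac{|x-z|}{\sqrt\ep}\Big),
\]
with the sign of $v_1(z)\cdot(x-z)$. Elsewhere, $\pi_\ep(x)=*$.

\subsection{Main results}\label{s:res}

The first result covers the original, discontinuous ISP.

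\begin{thm}\label{t:1}
Under Assumption~\ref{a:gen}, the following hold as $\ep\to0$.
\begin{enumerate}
\item For every neighbourhood $O$ of $\Z$, there is $C$ such that $\mu_\ep(x\notin O)\le C/L$.
\item Under $\mu_\ep$, the variable $\log\mathrm{dist}(x,\Z)/\log\sqrt\ep$ converges in law to the uniform distribution on $[0,1]$.
\item If $z\in\Z$ and $\tau$ is the exit time of a small enough fixed ball around $z$, then
\[\E_z\tau\sim\frac{\nu\log^2(1/\ep)}{4\lambda_1(z)^2}.\]
\end{enumerate}
\end{thm}

Thus the attracting singularities and cycles of the saddle search \cite{LO} carry no mass in the limit, whatever the switching rate. Our main result describes the global motion.

\begin{thm}\label{t:2}
Under Assumptions~\ref{a:gen} and~\ref{a:lip}, there are weights $p_e>0$ and probability vectors $(h_K(e))_K$ and $(h_K(x,\sigma))_K$, determined by the process at $\ep=0$, with the following property. For every initial condition $(x,\sigma)$ with $x\notin\C\setminus\Z$, the process
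\[Y^\ep_t=\pi_\ep\big(X_{\nu L^2t}\big),\qquad t\ge0,\]
converges in law to the graph Brownian motion. The limit starts from the middle of the edge of $x$ if $x\in\Z$, and otherwise from the vertex $K$ with probability $h_K(x,\sigma)$.
\end{thm}

Convergence means that, on bounded time intervals, $Y^\ep$ is uniformly close in probability to continuous processes that converge in law in $C(\R_+,\mathbb G)$.

For $z\in\Z$ and $a\in(0,1)$, let $\tau_{z,a}=\inf\{t:|X_t-z|\le\ep^{a/2}\}$, and let $\bar\tau_{z,a}$ be the hitting time of $\{z\}\times[-(1-a)\ell_z,(1-a)\ell_z]$ by $Y$.

\begin{cor}\label{c:3}
In the setting of Theorem~\ref{t:2}, $\tau_{z,a}/(\nu L^2)$ converges in law in $[0,\infty]$ to $\bar\tau_{z,a}$. If $\bar\tau_{z,a}$ is almost surely finite from every starting point, the expectations converge too. If $Y$ has a unique invariant law $\bar\mu$, the position marginal of $\mu_\ep$ converges to $\sum_{z\in\Z}\bar\mu(\text{edge of }z)\,\delta_z$.
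\end{cor}

Theorem~\ref{t:valley} gives, in every dimension, an open set of multi-well potentials for which these conclusions hold for the original ISP. In general the graph may be disconnected, and we do not describe the slower transitions that $Y$ cannot make. We do not track the dependence on $d$, nor let $\nu$ vary with $\ep$. Assumption~\ref{a:gen} excludes potentials with continuous symmetries, such as Lennard-Jones clusters.

\subsection{Related works}\label{s:rel}

The saddle search in \eqref{e:H} is the idealised form of the gentlest ascent dynamics \cite{EZ}. Its local convergence and its global failures are analysed in \cite{LO}. Other stochastic saddle searches are studied in \cite{LP,SZD}.

Randomly switched fields with a common zero are treated in \cite{BS}, without additive noise and when the Lyapunov exponent at the zero is positive or negative. Freidlin and Koralov \cite{FK} add a small noise to diffusions with invariant points or surfaces and find polynomial time scales; see also \cite{KL}. They assume non-zero exponents, and ellipticity away from the invariant sets. Here the exponent vanishes at every point of $\Z$, and we assume no bracket or irreducibility condition on the noiseless process.

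Null recurrence at a zero exponent is known for diffusions \cite{Bax} and for affine recursions \cite{BBE}. The picture of a logarithmic random walk reflected at the noise level comes from the physics of on-off intermittency \cite{PHH}. Limits on graphs go back to \cite{FW}, and gluing weights are read from an infinite invariant measure in \cite{HM}. Our proofs also use Carleman linearisation, the Furstenberg--Kifer theorem \cite{FuK}, small powers as Lyapunov functions as in \cite{BS}, asymptotic coupling \cite{HMS}, Neveu's kernels \cite{Nev} and perturbed test functions.

\section{Theoretical analysis}\label{s:theory}

Assumption~\ref{a:gen} is always in force and $\ep$ is small. The constants $C,c>0$ depend neither on $\ep$ nor on the starting point. We write $\LL$ and $P_t$ for the generator and the semigroup of \eqref{e:isp}, and often omit the variable $\sigma$. In Sections~\ref{s:lin} and~\ref{s:occ} the value $\ep=0$, $L=\infty$ is allowed, provided Assumption~\ref{a:lip} holds and the starting point is not critical.

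\subsection{Linearisation at a critical point}\label{s:lin}

Fix $z\in\C$. In the coordinates $y_k=v_k(z)\cdot(x-z)$,
\[H_\sigma(y)=(\sigma\lambda_1y_1,-\lambda_2y_2,\dots,-\lambda_dy_d)+O(|y|^2).\]
The two linear parts share their stable directions $v_k$, $k\ge2$. To show that the process cannot fall onto $z$ along these, we include some nonlinear terms in the linearisation. Define $Z=(Z_0,Z')$ by
\begin{align*}
Z_0&=y_1,&Z'&=(y_ky_l)_{2\le k\le l}&&\text{if }z\in\Z,\\
Z_0&=y_2-b(y_3,\dots,y_d),&Z'&=(y_1^2,\ y_1y_k,\ y_ky_ly_n)_{3\le k\le l\le n}&&\text{if }z\notin\Z,
\end{align*}
each monomial being listed once. Here $b$ is the quadratic form such that $(H_\sigma\cdot\na+\lambda_2)Z_0$ has no term $y_ky_l$ with $k,l\ge3$. It exists since $\lambda_2\ne\lambda_k+\lambda_l$. It does not depend on $\sigma$, since the second component of $H_+-H_-$ is $O(|y_1||y|+|y|^3)$. In both cases $c|y|^3\le|Z|\le C|y|$. Let $\mathsf e=(1,0,\dots,0)$.

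\begin{lem}\label{l:alg}
There are matrices $M_\pm$ such that $H_\sigma\cdot\na Z=M_\sigma Z+O(|y||Z|)$. The vector $\mathsf e$ is an eigenvector of $M_\sigma$, with eigenvalue $a_\sigma=\sigma\lambda_1$ if $z\in\Z$ and $a_\sigma=-\lambda_2$ otherwise. Every non-zero subspace invariant under $M_+$ and $M_-$ contains $\mathsf e$.
\end{lem}

\begin{proof}
If $z\notin\Z$, use $Z_0$ instead of $y_2$ as a coordinate. The components of $Z$ are then monomials, none of which divides another. Let $\mathfrak m$ be the ideal of smooth germs vanishing at $0$, and $\mathfrak I\supset\mathfrak m^3$ the ideal generated by these monomials. For every multi-index $m$,
\[H_\sigma\cdot\na y^m=\Big(m_1\sigma\lambda_1-\sum_{k\ge2}m_k\lambda_k\Big)y^m\mod\mathfrak m^{|m|+1}.\]
By the choice of $b$, no quadratic monomial outside $\mathfrak I$ appears in $H_\sigma\cdot\na Z_0$. Hence $H_\sigma\cdot\na$ preserves $\mathfrak I$ and $\mathfrak m\mathfrak I$. The components of $Z$ form a basis of $\mathfrak I/\mathfrak m\mathfrak I$, and the action on this quotient defines $M_\sigma$. An off-diagonal entry $(M_\sigma)_{m,m'}$ vanishes unless $|m'|>|m|$. This gives the first two claims.

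The two matrices are triangular in the same basis, so a non-zero invariant subspace contains a common eigenvector $\zeta$. The diagonal entries of $M_-$ are distinct. So, among the monomials with $\zeta_m\ne0$, exactly one, say $y^m$, has maximal degree. Suppose that $|m|\ge2$. The commutator $N$ of $M_+$ and $M_-$ kills $\zeta$, hence $N_{m',m}=0$ whenever $|m'|=|m|-1$.

Up to sign, $N$ represents the Lie bracket of the two fields. Set $g=\na U$. Since $v_1v_1^T$ commutes with $\na^2U$, first order perturbation of $v_1$ gives
\[
[H_-,H_+]=-2\,\partial_g(v_1v_1^T)g=2\sum_{k\ge2}\frac{\na^3U[v_1,v_k,g]}{\lambda_k-\lambda_1}\big((v_k\cdot g)v_1+(v_1\cdot g)v_k\big).
\]
Here $g_l=\lambda_ly_l+O(|y|^2)$. By Assumption~\ref{a:gen}, every $y_ky_l$ with $k,l\ge2$ has a non-zero coefficient in the first component of the bracket, and every $y_1y_l$ has a non-zero coefficient in the second. Therefore $N_{m',m}\ne0$ for $y^{m'}=Z_0$ if $|m|=2$, and for $y^{m'}=y_1y_n$ if $y^m=y_ky_ly_n$. This contradiction shows that $\zeta$ is a multiple of $\mathsf e$.
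\end{proof}

Choose small disjoint balls $\N_z$ around the critical points. Fix $\bar\rho:\T^d\to[0,1/2]$, smooth and positive outside $\C$ and equal to $|Z|$ on each $\N_z$. Set
\[\rho=(\bar\rho^2+\ep)^{1/2},\qquad\rho_t=\rho(X_t).\]
By Lemma~\ref{l:alg} and Itô's formula, $\log\rho_t$ has bounded drift and diffusion coefficients. Thus, for all $k\in\R$ and $T>0$,
\begin{equation}\label{e:mom}
\E_x\sup_{t\le T}(\rho_t/\rho_0)^k\le C_{k,T}.
\end{equation}
Set $\gamma_z=(a_++a_-)/2$. It is zero if $z\in\Z$ and positive otherwise.

\begin{lem}\label{l:grow}
Let $\delta>0$. For every large $T$ there is $r>0$ such that $\E_x\log(\rho_T/\rho_0)\ge(\gamma_z-\delta)T$ whenever $x\in\N_z$ and $\rho(x)\le r$.
\end{lem}

\begin{proof}
Suppose that $\rho_0\to0$ and $(Z(x),\sqrt\ep)/\rho_0\to(\zeta_0,\eta)$. By Itô's formula and Gronwall's lemma, $Z(X_t)/\rho_0$ converges on $[0,T]$ to the solution of
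\[\dd\zeta_t=M_{\sigma_t}\zeta_t\,\dd t+\sqrt2\,\eta\,\mathsf e\,\dd B'_t,\]
where $B'$ is a real Brownian motion. Let $\phi_T=\E\log|(\zeta_T,\eta)|$. This is a continuous function on the compact set of initial conditions with $|(\zeta_0,\eta)|=1$. By \eqref{e:mom}, it suffices to show that $\inf\phi_T\ge(\gamma_z-\delta/2)T-C$.

We first check that $\liminf\phi_T/T\ge\gamma_z$ pointwise. If $\eta>0$ and $T\ge1$, then given $\sigma$ the first coordinate of $\zeta_T$ is Gaussian with variance at least $c\eta^2\exp(2\int_0^Ta_{\sigma_t}\dd t)$, and the claim follows.

If $\eta=0$, we use the following theorem \cite[Theorem 3.9]{FuK}. Let $A_n$ be i.i.d.\ invertible matrices with $\log\|A_1^{\pm1}\|$ integrable. There are deterministic subspaces $V_0\supsetneq\dots\supsetneq V_{j+1}=0$, where $V_0$ is the whole space, almost surely invariant under $A_1$, and numbers $\beta_0>\dots>\beta_j$, such that $n^{-1}\log|A_n\cdots A_1\zeta|\to\beta_i$ almost surely for each $\zeta\in V_i\setminus V_{i+1}$. Apply this to the flow over pairs of consecutive holding times. The space $V_j$ is invariant under $M_\pm$, so it contains $\mathsf e$, whose growth rate per unit time is $\gamma_z$. Hence every non-zero vector grows at rate at least $\gamma_z$, and dominated convergence applies.

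By compactness there are finitely many integers $n_i$ such that, at every initial condition, $\phi_{n_i}\ge(\gamma_z-\delta/2)n_i$ for some $i$. By homogeneity and the Markov property, $\phi_T\ge\phi_{n_i}+\inf\phi_{T-n_i}$. We conclude by induction.
\end{proof}

\subsection{Occupation estimates}\label{s:occ}

Let $\N=\bigcup_{z\in\Z}\N_z$. On $\N$, write $y=(\xi,w)\in\R\times\R^{d-1}$ and $\Theta=|y|^2/\rho$. Then $\rho\asymp|\xi|+|w|^2+\sqrt\ep$, and $\Theta$ is bounded. (If $d=1$, read $w=0$ and $\lambda_2=1$.) For a function $\phi(\log\rho,\sigma)$, a direct computation gives on $\N_z$
\begin{equation}\label{e:rad}
\LL\phi=\sigma\lambda_1\phi'+\nu\big(\phi(\cdot,-\sigma)-\phi\big)+O\big((\Theta+\ep/\rho^2)(|\phi'|+|\phi''|)\big).
\end{equation}
For a small $\alpha>0$, set $\beta=\alpha/4$ and, on $\N$,
\[
W=\Big(\frac{|w|}{\rho^{3/2}+\sqrt\ep\,e^{\sqrt L}}\Big)^\alpha,\qquad\tilde W=\Big(\frac{|w|}{\rho^{1/2}}\Big)^\alpha,
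\]
where $\sqrt\ep\,e^{\sqrt L}=0$ if $\ep=0$. Outside $\N$, set $W=\rho^{-\alpha}$ and $\tilde W=0$. Finally let $\omega=W+\rho^\beta$. Then $W\le C\rho^{-\alpha}$, the function $\tilde W$ is bounded, and on $\N$
\begin{equation}\label{e:theta}
\tilde W\le C\rho^\beta W,\qquad\Theta\le\rho+C\tilde W\le C\rho^\beta\omega.
\end{equation}
So $\omega$ is small only close to a point of $\Z$ and close to the axis $w=0$.

\begin{lem}\label{l:lyap}
There are $T,\alpha>0$ and $\theta<1$ such that
\[P_TW\le\theta W+C(\rho^\beta+L^{-3}),\qquad\E_x\sup_{t\le T}W(X_t)\le C(\omega(x)+L^{-3}).\]
The first bound also holds for $\tilde W$. In particular, $P_tW\le C(1+e^{-ct}W)$.
\end{lem}

\begin{proof}
By \eqref{e:mom} we may assume that $\rho_0$ is small, so that $x\in\N_z$ for some $z\in\C$. Again by \eqref{e:mom}, the paths that leave $\N_z$ before time $T$ contribute $O(\rho_0)$. We use the following consequence of $e^u\le1+u+u^2e^{|u|}$: if variables $\Xi$ have uniformly bounded exponential moments and $\E\Xi\le-c$, then $\E e^{\alpha\Xi}\le\theta<1$ for small $\alpha$. For $z\notin\Z$, this and Lemma~\ref{l:grow} give the result.

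For $z\in\Z$, the nonlinear part of the drift of $w$ is at most $C\rho^2+\lambda_2|w|/2$. Hence
\[|w_t|\le e^{-\lambda_2t/2}|w_0|+C\sup_{s\le t}\big(\rho_s^2+\sqrt\ep|B_s|\big).\]
Let $j_t$ be the denominator in $W(X_t)$ or in $\tilde W(X_t)$. Lemma~\ref{l:grow} and the concavity of the logarithm give $\E\log(j_T/j_0)\ge-3\delta T/2$. For $\delta<\lambda_2/6$ and small $\alpha$, we get $\E(e^{-\lambda_2T/2}j_0/j_T)^\alpha\le\theta$. By \eqref{e:mom}, the second term in the bound on $w_t$ contributes at most $C((\rho_0^2+\sqrt\ep)/j_0)^\alpha\le C(\rho_0^\beta+L^{-3})$. The bound on the supremum follows from the same pathwise estimate and \eqref{e:mom}.
\end{proof}

For a small $r_0>0$, define the bulk $\B=\{\bar\rho\ge r_0\}$, and $\mathcal O_z=\N_z\setminus\B$. Integrals over time are taken along the process.

\begin{lem}\label{l:int}
If $r_0$ is small, then for every stopping time $\tau$,
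\begin{equation}\label{e:int}
\E_x\int_0^\tau\omega\le C\Big(1+W(x)+\E_x\int_0^\tau(\one_\B+L^{-3})\Big).
\end{equation}
If $z\in\Z$ and $\tau$ is at most the exit time of $\mathcal O_z$, then $\E_x\int_0^\tau\Theta\le C(1+\E_x\int_0^\tau L^{-3})$.
\end{lem}

\begin{proof}
We may take $\tau$ bounded. By the Markov property,
\begin{equation}\label{e:dyn}
\E_x\int_0^\tau(W-P_TW)=\E_x\int_0^TW-\E_x\int_\tau^{\tau+T}W.
\end{equation}
Hence $\E_x\int_0^\tau W\le C(1+W(x)+\E_x\int_0^\tau(\rho^\beta+L^{-3}))$, and likewise for $\tilde W$.

Let $\Phi=\rho^\beta(1+\beta\lambda_1\sigma/(2\nu))$ near each $z\in\Z$, multiplied by a smooth cut-off supported in $\N_z$. The main part of \eqref{e:rad} equals $\beta^2\lambda_1^2\rho^\beta/(2\nu)$. So $\LL\Phi\ge c\rho^\beta-C\rho^\beta\tilde W-CL^{-3}$ near $\Z$. Near the other critical points, $W\ge1$. Dynkin's formula therefore gives
\[\E_x\int_0^\tau\rho^\beta\le C+\E_x\int_0^\tau\big(Cr_0^\beta W+C_{r_0}\one_\B+CL^{-3}\big),\]
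with $C$ independent of $r_0$. For small $r_0$, the two bounds combine into \eqref{e:int}. Inside $\mathcal O_z$ the same argument works with the bounded function $\tilde W$, and \eqref{e:theta} concludes.
\end{proof}

\begin{lem}\label{l:acc}
At $\ep=0$, the process started in $\mathcal O_z\setminus\{z\}$ leaves $\mathcal O_z$ almost surely, for every $z\in\C$. Let $O$ be a neighbourhood of the set of local minimizers. It can be reached from any $x\notin\C$ by following the two flows, and there are $T_1,c>0$ such that, for small $\ep$ and all $x\in\B$, the process hits $O$ before $T_1$ with probability at least $c$.
\end{lem}

\begin{proof}
The first claim only involves the fields near $z$, so we may suppose them Lipschitz. If $\tau$ is the exit time, \eqref{e:int} gives $\int_0^\tau\omega<\infty$ almost surely. This is enough if $z\notin\Z$. If $z\in\Z$, then $\log(\rho_t/\rho_0)=\lambda_1\int_0^t\sigma+O(\int_0^t\omega)$ for $t<\tau$, and $\lambda_1\int_0^t\sigma$ is unbounded from above.

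From $x\notin\C$, the gradient flow converges to some $z\in\C$. Suppose that $z$ is not a minimizer. Its local stable manifold $\mathcal W$ for $H_-$ is tangent to the span of the $v_k$ with $\lambda_k>0$, which excludes $v_1$. So, in a small ball around $z$, both fields decrease $|y|$ on $\mathcal W$. By the first claim, some switching path leads to a point of this ball outside $\mathcal W$. If the ball is small enough, the gradient flow from there converges to a critical point lower than $z$. After finitely many such steps we reach $O$.

This path uses $H_+$ only where it is smooth. With positive probability, the switching times are close to the prescribed ones, after an early first switch if necessary. For small $\ep$ and a starting point near $x$, the process then follows the path. We conclude by compactness of $\B$.
\end{proof}

\begin{prop}\label{p:occ}
There is $R_0$ such that, for all finite $R\in[R_0,L]$ and all $t\ge0$,
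\[\E_x\int_0^t\omega\le C\big(W(x)+R+t/R\big).\]
\end{prop}

\begin{proof}
For $z\in\Z$, set $D=-\log\rho-\lambda_1\sigma/(2\nu)$, which is killed by the main part of \eqref{e:rad}. Let $\phi\le1$ be smooth and non-decreasing, with $\phi(s)=s$ for $s\le1/4$ and $\phi$ constant on $[1/2,\infty)$. For $F=R\phi(D/R)$ we have $|\LL F|\le C(\Theta+1/R)$, because $\ep/\rho^2\le Ce^{-R}$ on the support of $\phi'(D/R)$. Let $\tau$ be the exit time of $\mathcal O_z$ and $\tau'=\tau\wedge R^2$. By Lemma~\ref{l:int},
\[F(x)\le C+R\,\PP_x(\tau>R^2)+C\,\E_x\tau'/R\le C+C\,\E_x\tau'/R.\]
For $R_0$ large, it follows that $\E_x\tau'\ge cR$ on a fixed neighbourhood $O$ of $\Z$.

Take $T_1$ from Lemma~\ref{l:acc}. Let $t_1$ be the first visit to $\B$, and $t_{n+1}$ the first visit after $t_n+T_1$. Given the past at $t_n$, the mean of $(t_{n+1}-t_n)\wedge R^2$ is at least $cR$. Summing over $n$ gives $cR\,\E_x\#\{n:t_n\le t\}\le t+R^2$. Hence $\E_x\int_0^t\one_\B\le C(R+t/R)$, and \eqref{e:int} concludes.
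\end{proof}

\subsection{Motion along an edge}

Fix $z\in\Z$ and write $\ell=\ell_z$, $\varsigma=\sigma\sgn\lambda_1$. In the linear approximation, the variable $u=\xi/\sqrt\ep$ has an explicit scale function:
\[
\psi(u,\sigma)=\frac\ell2\int_1^\infty\erf\Big(\frac u{\sqrt{2\ell v}}\Big)\frac{J(v)}{v-\varsigma}\,\dd v,\qquad J(v)=\Big(\frac{v-1}{v+1}\Big)^{\nu\ell/2}.
\]

\begin{lem}\label{l:psi}
The function $\psi$ is odd in $u$, it satisfies $\psi'>0$, and
\[\psi''+\sigma\lambda_1u\psi'+\nu\big(\psi(u,-\sigma)-\psi\big)=0.\]
As $u\to+\infty$, $u\psi'\to\ell$ and $\psi-\ell\log u\to c_z+\varsigma/(2\nu)$ for some $c_z\in\R$.
\end{lem}

\begin{proof}
The factor $E=\erf(u/\sqrt{2\ell v})$ satisfies $\partial_u^2E=(2/\ell)\partial_vE$ and $u\partial_uE=-2v\partial_vE$. Since $\sigma\lambda_1=\varsigma/\ell$,
\[\psi''+\sigma\lambda_1u\psi'=-\varsigma\int_1^\infty J\,\partial_vE\,\dd v=\varsigma\int_1^\infty J'E\,\dd v.\]
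As $J'=\nu\ell J/(v^2-1)$, the right-hand side is $\nu(\psi(u,\sigma)-\psi(u,-\sigma))$. It tends to $\varsigma$ as $u\to\infty$. Next, $J/(v-\varsigma)-1/v$ is integrable, and $\int_1^\infty E\,\dd v/v-2\log u$ converges. This gives the expansion of $\psi$. Finally, $u\psi'/\ell$ is the integral of $vJ/(v-\varsigma)$ against $-\partial_vE\,\dd v$. This measure has mass tending to $1$, and its density tends to $0$ locally uniformly.
\end{proof}

In particular, $Q_z=2\nu\psi'^2+\nu^2(\psi(u,-\sigma)-\psi)^2$ is bounded above and below by positive constants, and tends to $1$ as $|u|\to\infty$. On $\N_z$, define
\[s_z=\psi(\xi/\sqrt\ep,\sigma)/L,\qquad\chi_z=\chi(\Theta/\eta_1),\]
where $\chi$ is a smooth cut-off, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. We take $\eta_1$ so small that $\chi_z$ is supported in $\mathcal O_z$, and that $\rho\asymp|\xi|+\sqrt\ep$ on its support. There,
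\begin{equation}\label{e:s}
|s_z|=\ell_z-\frac{\ell_z\log(1/\rho)+O(1)}L.
\end{equation}
For $e=(z,\pm)$, let $\chi_e$ be the function $\chi_z\one_{\pm\xi>0}$ at $\ep=0$. With $\LL^0$ the generator at $\ep=0$, set
\[D_e=\chi_e\Big(\ell_z\log\frac1{|\xi|}-c_z-\frac\varsigma{2\nu}\Big),\qquad g_e=\LL^0D_e.\]
Let $f=(f_z)$ be a family of smooth functions on the intervals $[-\ell_z-1,\ell_z+1]$. Write $f(e)$ for its value at the end $e$, and $f'(e)$ for its derivative there in the inward direction. Set
\[F_f=\sum_z\chi_zf_z(s_z),\qquad\mathcal Af=\sum_z\chi_zQ_zf_z''(s_z).\]

\begin{lem}\label{l:gen}
We have
\begin{equation}\label{e:gen}
\LL F_f=\frac{\mathcal Af}{2\nu L^2}+\frac{g_f^\ep}L+O_f(L^{-3}),
\end{equation}
where $g^\ep_f$ vanishes outside $\N$ and $|g^\ep_f|\le C_fL\Theta$. If $f$ vanishes at all ends, then $|g_f^\ep|\le C\|f'\|_\infty\rho^{\beta/2}\omega$, and $g_f^\ep\to\sum_ef'(e)g_e$ locally uniformly outside $\C$. If $f$ vanishes near the ends, then $|g^\ep_f|\le C_f\ep^{c_f}\omega$.
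\end{lem}

\begin{proof}
Lemma~\ref{l:psi} and a Taylor expansion of the jump term give \eqref{e:gen} with, on $\N_z$,
\[
g_f^\ep=Lf_z(s_z)\LL\chi_z+f_z'(s_z)\frac{\psi'}{\sqrt\ep}\Big(2\ep\,\partial_\xi\chi_z+\chi_z\big(H_\sigma\cdot\na\xi-\sigma\lambda_1\xi\big)\Big).
\]
On the support of $\chi_z$ we have $\psi'/\sqrt\ep\le C/\rho$, $|H_\sigma\cdot\na\xi-\sigma\lambda_1\xi|\le C\rho\Theta$ and $|\LL\chi_z|+\sqrt\ep|\na\chi_z|\le C\one_{\Theta\ge\eta_1}$. If $f$ vanishes at the ends, \eqref{e:s} gives $L|f_z(s_z)|\le C\|f'\|_\infty\log(2/\rho)$. If it vanishes near the ends, $g_f^\ep$ is supported in $\{\rho\le\ep^c\}$. The bounds now follow from \eqref{e:theta}. The limit follows from the asymptotics of $\psi$, since the linearised generator at $\ep=0$ kills $\ell_z\log(1/|\xi|)-\varsigma/(2\nu)$.
\end{proof}

Consider stopping times with $\E\tau=O(L^2)$ and $\E\int_0^\tau\omega=O(L)$. Given a smooth family $\varphi\ge0$, let $f$ solve $f''=\varphi$ and vanish at the ends. Then $\|f'\|_\infty\le\|\varphi\|_{L^1}$, and integrating \eqref{e:gen} yields
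\begin{equation}\label{e:dens}
\limsup_{\ep\to0}\ L^{-2}\,\E\int_0^\tau\sum_z\chi_z\varphi_z(s_z)\le C\|\varphi\|_{L^1}.
\end{equation}
Since $1-\sum\chi_z\le C\omega$, and $Q_z\to1$ uniformly on $\{|s_z|\ge\delta\}$, it follows that
\begin{equation}\label{e:Q}
\E\int_0^\tau\Big(1-\sum_z\chi_z+\sum_z\chi_z|Q_z-1|\Big)=o(L^2).
\end{equation}

\begin{lem}\label{l:proj}
Uniformly on $\{W\le L^3\}$, we have $\pi_\ep=(z,s_z+o(1))$ where $\chi_z>0$, and $\pi_\ep\to*$ where $\sum_z\chi_z<1$.
\end{lem}

\begin{proof}
On $\N$, the bound on $W$ gives $|w|\le e^{o(L)}\rho$. So $\log(|y|+\sqrt\ep)=\log\rho+o(L)$, and \eqref{e:s} gives the first claim. If $\chi_z<1$ at a point of $\N_z$, then $\eta_1\le\Theta\le C\rho^\beta L^3$, so that $\log\rho=o(L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:1}]
Integrate Proposition~\ref{p:occ}, with $R=L$, against $\mu_\ep$ and let $t\to\infty$. This gives $\mu_\ep(\omega)\le C/L$, hence the first point.

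Apply \eqref{e:dens} and \eqref{e:Q} to the stationary process with $\tau=L^2$. By Lemma~\ref{l:proj}, every limit point of the law of $\pi_\ep$ under $\mu_\ep$ has a bounded density on the edges and does not charge $*$. Since $\mu_\ep(\LL F_f)=0$, it integrates $f''$ to zero whenever $f$ vanishes near the ends. So the density is affine on each edge. Its even part is constant, which gives the second point.

Let $\tau$ be the exit time of an open neighbourhood of $z$ contained in $\mathcal O_z$. It is integrable by ellipticity. Reduce $\eta_1$ so that $\chi_z$ is supported in this neighbourhood, and take $f_z(s)=\ell_z^2-s^2$. By \eqref{e:gen} and \eqref{e:int},
\[F_f(x)=\frac1{\nu L^2}\,\E_x\int_0^\tau\chi_zQ_z+O\Big(\frac{1+W(x)}L+\frac{\E_x\tau}{L^3}\Big).\]
As $Q_z\ge c$ and $1-\chi_z\le C\omega$, we obtain $\E_x\tau\le C(L^2+LW(x))$. For $x=z$ we have $W=0$ and $F_f=\ell_z^2$, and \eqref{e:Q} gives $\E_z\tau\sim\nu\ell_z^2L^2$.
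\end{proof}

We record a consequence for Section~\ref{s:models}. Since $W\le C\ep^{-\alpha/2}$, Lemma~\ref{l:lyap} gives $P_{C'L}W\le C$ everywhere for some $C'$. By the last bound on $\E_x\tau$, and by \eqref{e:int} near $\C\setminus\Z$, the bulk is then reached from any point in mean time $O(L^2)$. By Lemma~\ref{l:acc}, the hitting time $\tau_O$ of any neighbourhood $O$ of the set of minimizers satisfies
\begin{equation}\label{e:hit}
\sup_x\E_x\tau_O\le CL^2.
\end{equation}

\subsection{The process at zero temperature}

In this section $\ep=0$, Assumption~\ref{a:lip} holds, and the state space is $\mathcal E=(\T^d\setminus\C)\times\{\pm1\}$. The flows may separate trajectories in the bulk. However, most of the time is spent near $\Z$, where $w$ contracts and a difference in $\xi$ can be removed by moving one switching time.

\begin{lem}\label{l:coup}
There is $\kappa>0$ such that the processes started from $(x,\sigma)$ and $(x',\sigma)$ can be coupled, with an event $\mathcal G$ satisfying
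\[
\PP(\mathcal G^c)+\E\Big[\one_{\mathcal G}\int_0^\infty\big(|X_t-X_t'|+|\sigma_t-\sigma_t'|\big)\dd t\Big]\le C(1+W(x))\Big(\frac{|x-x'|}{\rho(x)}\Big)^\kappa.
\]
\end{lem}

\begin{proof}
We proceed by steps of length $T_0$, a large multiple of $T$. Let $\Delta_n$ be the value of $|X-X'|/\rho(X)$ at time $nT_0$. Call a point good if $\omega\le\eta_2$ there, where $\eta_2$ is small and chosen after $T_0$. We describe the first step.

If $\Delta_0>\eta_2$, we declare a failure. Otherwise, if $x$ is not good, we take $\sigma'=\sigma$, so that $\Delta_1\le e^{C_1T_0}\Delta_0$ with $C_1$ independent of $T_0$. If $x$ is good, it is close to some $z\in\Z$, with $\Theta$ small and $|\xi|\asymp\rho$. We then move the first jump time $t_1$ of $\sigma$ in $[0,T_0]$, if there is one, by
\[\vartheta=-\frac{\log(\xi'/\xi)}{2\sigma_0\lambda_1}=O(\Delta_0),\]
and keep the other jumps. We declare a failure if $t_1+\vartheta\notin(0,t_2\wedge T_0)$, where $t_2$ is the second jump time. This has probability $O(\Delta_0)$. Poisson configurations with a given number of points have a constant density, so the shift is injective and measure preserving on the remaining event. Hence it extends to a coupling. After a failure the copies run independently.

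After a successful shift, $\xi'\exp(\lambda_1\int_0^{T_0}\sigma')=\xi\exp(\lambda_1\int_0^{T_0}\sigma)$. So the solutions of the linearised equations differ at time $T_0$ only in $w$, by at most $e^{-\lambda_2T_0}\rho_0\Delta_0$. Since $|H_+-H_-|\le C\rho$, Gronwall's lemma gives $|X_t-X'_t|\le C\rho_0\Delta_0$ during the step. In Duhamel's formula the nonlinear terms therefore differ by
\[O\big(|y|\rho_0\Delta_0+|\vartheta||y|^2\big)=o(\rho_0\Delta_0)\qquad\text{as }\eta_2\to0.\]
Also $\rho_{T_0}/\rho_0=\exp(\lambda_1\int_0^{T_0}\sigma)+o(1)$. Thus, in the absence of failure, $\Delta_1\le e^{\Xi_1}\Delta_0$, where
\[\Xi_1=1-\lambda_2T_0-\lambda_1\int_0^{T_0}\sigma\]
if $x$ is good and $\sigma$ jumps, and $\Xi_1=C_1T_0$ otherwise. This variable is bounded and depends only on the first copy. For large $T_0$, its mean is at most $-1$ when $x$ is good.

Iterate, let $\mathcal G$ be the event that no failure occurs, and set $\Sigma_n=\Xi_1+\dots+\Xi_n$. Step $n+1$ contributes at most $C\,\E\min(1,\Delta_0e^{\Sigma_n})$ to the quantity in the statement. So it remains to prove that
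\begin{equation}\label{e:sum}
\sum_n\E e^{\kappa\Sigma_n}\le C(1+W(x))\qquad\text{for some }\kappa\in(0,1].
\end{equation}

Let $\Lambda_n=\Sigma_n+M\log(1+W(X_{nT_0}))$. Its increments are bounded, since $|\dot\rho|\le C\rho$ and $|\dot w|\le C(|w|+\rho^2)$. By Lemma~\ref{l:lyap} and Jensen's inequality, we can choose $W_*$ and $M$ so that $\E\Lambda_1\le\Lambda_0-1$ when $W(x)\ge W_*$. When $W(x)<W_*$, use Proposition~\ref{p:occ} with $R=\sqrt n$, and the bound $P_t\omega\le C\omega$ for $t\le T_0$. They show that on average $O(\sqrt n)$ of the first $n$ steps start from a point that is not good. Since $P_tW(x)$ stays bounded, $\E\Lambda_{n_*}\le\Lambda_0-1$ for a fixed large $n_*$.

Group the steps into blocks of length $1$ or $n_*$, according to these two cases. For small $\kappa\le1/M$, each block multiplies $\E e^{\kappa\Lambda}$ by at most a constant less than $1$. This proves \eqref{e:sum}.
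\end{proof}

Let $\mathcal H$ be the space of bounded functions $h$ on $\mathcal E$ such that $P_th=h$ for all $t$ and
\begin{equation}\label{e:hol}
|h(x,\sigma)-h(x',\sigma)|\le C_h(1+W(x))\big(|x-x'|/\rho(x)\big)^\kappa.
\end{equation}

\begin{lem}\label{l:ends}
For $h\in\mathcal H$, there are numbers $h(e)$ such that $|h-\sum_eh(e)\chi_e|\le C(1+W)\rho^c$ on $\N$. They determine $h$. In particular, $\mathcal H$ has finite dimension.
\end{lem}

\begin{proof}
Fix the end $(z,\pm)$. For large $D$, let $\bar h(D,\sigma)$ be the value of $h$ at $y=(\pm e^{-D},0)$, where $W=0$. Let $\bar P_t$ be the semigroup of the telegraph process $(D_t,\sigma_t)$, with $D_t=D-\lambda_1\int_0^t\sigma$. Starting from this point, $y_t=(\pm e^{-D_t},0)+O(e^{-2D})$ for $t\le1$. So \eqref{e:hol} gives $|\bar P_t\bar h-\bar h|\le Ce^{-\kappa D}$ for $t\le1$.

Let $\tau$ be the hitting time of a large level $R<D$. It is finite, and $\sigma_\tau=\sgn\lambda_1$. Dynkin's formula for $e^{-\kappa D}(1+\kappa\lambda_1\sigma/(2\nu))$ gives $\E\int_0^\tau e^{-\kappa D_t}\dd t\le Ce^{-\kappa R}$. The identity \eqref{e:dyn}, written for $\bar h$ and $\bar P_1$, then yields
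\[|\bar h(D,\sigma)-\bar h(R,\sgn\lambda_1)|\le Ce^{-\kappa R}.\]
Hence $\bar h$ has a limit $h(e)$ as $D\to\infty$, with error $O(e^{-\kappa D})$.

Where $\chi_e=1$, compare $(\xi,w)$ with $(\xi,0)$ using \eqref{e:hol}. The difference is at most $C(|w|/\rho)^{\kappa\wedge\alpha}\le C(1+W)\rho^c$. Where $\sum\chi_e<1$, the bound is trivial by \eqref{e:theta}. Finally, if all the $h(e)$ vanish, then $|h|\le C\omega^c$ for some $c\le1$. In that case $h=t^{-1}\int_0^tP_sh\,\dd s$ tends to $0$ by Proposition~\ref{p:occ}.
\end{proof}

Fix a Lipschitz function $q:\T^d\to[0,1]$, equal to $1$ on $\B$, whose support $S$ avoids $\C$. Mark the trajectory at Poisson times of intensity $q(X_t)$. By Lemma~\ref{l:acc}, $\B$ is visited at arbitrarily large times, so there are infinitely many marks. With $\tau_q$ the first mark, set
\[Gg(x)=\E_x\int_0^{\tau_q}g,\qquad\mathcal Pg(x)=G(qg)(x)=\E_xg(X_{\tau_q}).\]
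By \eqref{e:int}, $G\omega\le C(1+W)$.

\begin{prop}\label{p:class}
The minimal invariant sets $K$ are finitely many and disjoint, and every invariant set contains one of them. Each carries one ergodic probability measure $m_K$ of $\mathcal P$, and there is no other. There are non-negative $h_K\in\mathcal H$ with $\sum_Kh_K=1$ and $h_K=1$ on $K$. Every $(P_t)$-invariant Radon measure on $\mathcal E$ is a combination of the measures $m_KG$.
\end{prop}

\begin{proof}
In Lemma~\ref{l:coup}, generate the marks of both copies by thinning the same Poisson process. For Lipschitz $g$, this shows that the functions $\mathcal P^ng$, $n\ge1$, satisfy \eqref{e:hol} with a common constant. By the Arzelà--Ascoli theorem, the mean ergodic theorem and density, the Cesàro means of $\mathcal P^ng$ converge uniformly on $S\times\{\pm1\}$ for every continuous $g$. They then converge on all of $\mathcal E$, to a function $\Pi g=\mathcal P\Pi g$. Optional stopping at the first mark after $t$ gives $P_t\Pi g=\Pi g$. So $\Pi g\in\mathcal H$ for Lipschitz $g$, and for all continuous $g$ because $\mathcal H$ has finite dimension.

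A $\mathcal P$-invariant probability measure satisfies $m=m\Pi$, so it is determined by its values on $\mathcal H$. Ergodic measures are linearly independent, hence there are finitely many of them, say $m_1,\dots,m_n$. The measure $\Pi(x,\cdot)$ is invariant, so it equals $\sum_ih_i(x)m_i$, with $h_i\ge0$ and $\sum h_i=1$. By linear independence, $h_i\in\mathcal H$. From $m_i\Pi=m_i$ we get $h_i=1$ on the support of $m_i$.

Let $K_i$ be the smallest invariant set carrying $m_i$. As $h_i\le1$ is continuous and harmonic, the set $\{h_i=1\}$ is closed, and stable under both flows and under changes of $\sigma$. So $h_i=1$ on $K_i$, and the $K_i$ are disjoint. An invariant set containing $x$ carries $\Pi(x,\cdot)$, so it contains some $K_i$. Thus the $K_i$ are exactly the minimal invariant sets.

Let $m$ be $(P_t)$-invariant, and let $P^q_t$ be the semigroup killed at $\tau_q$. Decomposing at the last mark gives $m=mP_t^q+\int_0^t(qm)P_s^q\,\dd s$. Hence $m=m_\infty+(qm)G$, where $m_\infty$ is $P^q_t$-invariant. Since $Gq=1$, testing against $q$ gives $m_\infty(q)=0$, and then $m_\infty(1)=m_\infty(Gq)=0$. So $m=(qm)G$, and $qm$ is $\mathcal P$-invariant.
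\end{proof}

By Lemma~\ref{l:gen}, $|g_e|\le C\omega$, so that $m_K(Gg_e)$ is well defined.

\begin{prop}\label{p:flux}
We have $(z,\pm)\sim K$ if and only if $K\cap\N_z$ contains a sequence with $\pm\xi>0$ and $\Theta\to0$. Every vertex has an attached end. If $e\sim K$, then $h_K(e)=1$ and $m_K(Gg_e)>0$. Otherwise $m_K(Gg_e)=0$.
\end{prop}

\begin{proof}
Near $z$, the branch $\Gamma_e$ satisfies $w=O(\xi^2)$, so $\Theta$ and $W$ tend to $0$ along it. This gives one implication, and $h_K(e)=1$ for $e\sim K$. Conversely, the stable manifold of the field which is unstable at $z$ is a graph $\xi=O(|w|^2)$. A sequence as in the statement tends to $z$ and lies on the $\pm$ side of this graph. Its forward orbits accumulate on $\Gamma_e$, so $\Gamma_e\subset K$. By Proposition~\ref{p:occ}, $\inf_K\omega=0$, so such a sequence exists for some end.

By Dynkin's formula,
\[\bar D_e(x):=\lim_{t\to\infty}\E_x\big[D_e(X_t)\one_{\tau_q>t}\big]=(D_e+Gg_e-\mathcal PD_e)(x).\]
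Hence $m_K(Gg_e)=m_K(\bar D_e)$. As $D_e$ is bounded below, $\bar D_e\ge0$, and $\bar D_e\ge P_t^q\bar D_e$ by Fatou's lemma. Moreover $\bar D_e\ge D_e-C(1+W)$, so $\bar D_e>0$ on an open set that meets $\Gamma_e$. By minimality, the points reachable from any $x\in K$ are dense in $K$. So $\bar D_e>0$ on $K$ if $e\sim K$.

If $e\not\sim K$, then $\Theta\ge c$ on $K\cap\{\chi_e>0\}$, and \eqref{e:theta} gives $|D_e|\le C\omega$ on $K$. Since $\int_0^\infty P_t^q\omega\,\dd t=G\omega$ is finite, $\bar D_e=0$ on $K$.
\end{proof}

The parameters of Theorem~\ref{t:2} are the functions $h_K$, their values $h_K(e)$ at the ends, and
\begin{equation}\label{e:p}
p_e=\frac{m_K(Gg_e)}{\sum_{e'\sim K}m_K(Gg_{e'})},\qquad e\sim K.
\end{equation}

\subsection{Convergence to the graph Brownian motion}

Let $\mathcal D$ be the set of smooth families $f$ for which there are numbers $f(K)$ with
\[f(e)=\sum_Kh_K(e)f(K)\ \text{ for all }e,\qquad\sum_{e\sim K}p_ef'(e)=0\ \text{ for all }K.\]
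For the graph Brownian motion and $f\in\mathcal D$, the process $f(Y_t)-\frac12\int_0^tf''(Y_s)\dd s$ is a martingale, by Itô's formula on graphs \cite{FS}.

For $k>0$ and smooth $\varphi$, the equation $kf-f''/2=\varphi$ has a solution in $\mathcal D$. Indeed, there are as many linear conditions as ends, so it suffices to prove uniqueness. If $\varphi=0$, a positive maximum of $f$ over the edges is attained at an end, hence at a vertex $K$. By strict convexity, $f'(e)<0$ for all $e\sim K$, which is impossible. The same applies to $-f$.

\begin{proof}[Proof of Theorem~\ref{t:2}]
We allow any initial laws for which $\E W(X_0)$ is bounded. This covers the statement. Fix a horizon $AL^2$. By Lemma~\ref{l:lyap}, $\E W(X_t)$ is bounded, and $W(X_t)\le L^3$ up to the horizon with probability tending to $1$. By Proposition~\ref{p:occ}, $\E\int_0^{AL^2}\omega=O(L)$.

\emph{Step 1: tightness.} If $f$ vanishes near the ends, Lemma~\ref{l:gen} gives $|\LL F_f|\le C(L^{-2}+\ep^c\omega)$. The same holds for $F_f^2$, which has the same form. By Aldous' criterion the processes $F_f(X_{\nu L^2t})$ are tight, and their jumps are $O(1/L)$. By Lemma~\ref{l:proj}, they are uniformly close to $f(Y_t^\ep)$. Such functions $f$ separate the points of the compact space $\mathbb G$. So $Y^\ep$ is tight in the stated sense, with continuous limit points. By \eqref{e:dens} and \eqref{e:Q}, a limit point $Y$ satisfies $\PP(Y_t=*)=0$ for almost every $t$.

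\emph{Step 2: a test function.} Let $f\in\mathcal D$ and $h=\sum_Kf(K)h_K$, extended by $0$ on $\C$. Then $h(e)=f(e)$. Write $f=f^0+\bar f$, where $\bar f_z(s)=f_z(\pm\ell_z)$ for $\pm s\ge\ell_z/4$, so that $f^0$ vanishes at the ends. Let $\N^a=\N\cap\{\rho\le\ep^a\}$. Define $\bar F=F_{\bar f}$ on $\N^{1/8}$ and $\bar F=h$ elsewhere. We claim that
\begin{equation}\label{e:bar}
\Big|P_1\bar F-\bar F-\frac1{2\nu L^2}\int_0^1P_t\mathcal A\bar f\,\dd t\Big|\le CL^{-3}(1+W).
\end{equation}
Call negligible any term that is $O(\ep^c(1+W))$. Where $\rho\ge\ep^{1/4}$, the functions $\rho$ and $W$ are comparable to their values at $\ep=0$, and the cut-offs differ from theirs by $O(\sqrt\ep)$. So, by \eqref{e:s} and Lemma~\ref{l:ends}, $F_{\bar f}-h$ is negligible on $\N^{1/16}\setminus\N^{1/4}$.

If $x\in\N^{1/8}$, then by \eqref{e:mom} the process stays in $\N^{1/16}$ up to time $1$, except with probability $O(\ep)$. There, $\bar F-F_{\bar f}$ and $g^\ep_{\bar f}/L$ are negligible, and \eqref{e:gen} gives \eqref{e:bar}.

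If $x\notin\N^{1/8}$, the process similarly avoids $\N^{1/4}$. Outside this set, $\bar F-h$ is negligible and $\mathcal A\bar f=0$. It remains to bound $P_1h-h$. By Gronwall's lemma, $X_1$ is within $C\sqrt\ep\sup_{t\le1}|B_t|$ of the noiseless process driven by the same $\sigma$, for which $h$ is harmonic. If $\rho(x)\ge\ep^{1/4}$, then \eqref{e:hol} shows that $P_1h-h$ is negligible. Otherwise $x\notin\N$ and $W(x)\ge\ep^{-\alpha/4}$, so any bounded term is negligible. This proves \eqref{e:bar}.

Set $F=F_{f^0}+\bar F$. Let $0\le t_1<t_2$ and $n_i=\lceil\nu L^2t_i\rceil$. Let $\Upsilon$ be a variable with values in $[0,1]$, determined by the process up to time $n_1$. Summing \eqref{e:bar} and using \eqref{e:gen} for $f^0$,
\begin{equation}\label{e:mart}
\E\Big[\Upsilon\Big(F(X_{n_2})-F(X_{n_1})-\int_{n_1}^{n_2}\frac{\mathcal Af}{2\nu L^2}\Big)\Big]=m^\ep(g^\ep_{f^0})+o(1),
\end{equation}
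where $m^\ep(g)=L^{-1}\E[\Upsilon\int_{n_1}^{n_2}g]$.

\emph{Step 3: the vertex term vanishes.} We have $m^\ep(\omega)\le C$. Let $m$ be a vague limit point of $m^\ep$ on $\mathcal E$, and let $g\in C_c(\mathcal E)$. For fixed $t$, $m^\ep(P_tg-g)=O(1/L)$. Moreover $P_tg$ converges locally uniformly to its value at $\ep=0$, and $|P_tg|\le C\rho\le C\rho^{1-\beta}\omega$ by \eqref{e:mom}. So $m$ is invariant for the noiseless process. By Lemma~\ref{l:gen}, $m^\ep(g_{f^0}^\ep)$ converges along the same sequence to $\sum_ef'(e)m(g_e)$. This is zero by Propositions~\ref{p:class} and~\ref{p:flux}, formula \eqref{e:p} and the definition of $\mathcal D$.

\emph{Step 4: identification.} By Lemmas~\ref{l:proj} and~\ref{l:ends}, $F-f\circ\pi_\ep\to0$ uniformly on the set where $W\le L^3$ and $\pi_\ep$ stays at a fixed distance from $*$. Using also \eqref{e:dens} and \eqref{e:Q}, we pass to the limit in \eqref{e:mart}. Thus $f(Y_t)-\frac12\int_0^tf''(Y_s)\dd s$ is a martingale, indexed by the times $t$ such that $\PP(Y_t=*)=0$. Taking $kf-f''/2=\varphi$, we get for these times
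\[\E\Big[\int_0^\infty e^{-ks}\varphi(Y_{t+s})\dd s\ \Big|\ (Y_r)_{r\le t}\Big]=f(Y_t).\]
The graph Brownian motion satisfies the same identity. By uniqueness of Laplace transforms and continuity of the paths, $Y$ is a graph Brownian motion from any such time on.

For a fixed initial condition, we also take $t_1=0$ and get $\E\int_0^\infty e^{-ks}\varphi(Y_s)\dd s=\lim F(x,\sigma)$. This limit is $f_x(0)$ if $x\in\Z$, and $\sum_Kh_K(x,\sigma)f(K)$ if $x\notin\C$. This identifies the one-time marginals of $Y$, hence its law.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:3}]
The variable $\tau_{z,a}/(\nu L^2)$ is the hitting time by $Y^\ep$ of a closed interval inside an edge. This functional is almost surely continuous at $Y$, which gives the first claim.

Under the second hypothesis, since the graph is finite, there is $A$ such that $\PP(\bar\tau_{z,a}<A)\ge3/4$ from every starting point. Recall that $P_{C'L}W\le C$ everywhere. So the previous proof applies, after time $C'L$, to an arbitrary sequence of starting points. Hence, for small $\ep$,
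\begin{equation}\label{e:tail}
\sup_x\PP_x\big(\tau_{z,a}>(A+1)\nu L^2\big)\le1/2.
\end{equation}
By the Markov property, $\tau_{z,a}/L^2$ is uniformly integrable.

Finally, $\mu_\ep(W)$ is bounded, so the proof also applies to the stationary process. Every limit point of the law of $\pi_\ep$ under $\mu_\ep$ is therefore invariant for $Y$, and it does not charge $*$.
\end{proof}

\section{Two models}\label{s:models}

\subsection{Potentials on the circle}

For $d=1$ we have $H_\sigma=\sigma U'$, and both assumptions hold for every Morse function. The vertices are the open intervals between consecutive critical points. On each of them, the measure $m=\dd x/|U'|\otimes(\delta_{-1}+\delta_1)$ is invariant at $\ep=0$. For either of its two ends,
\[m(g_e)=\int\sgn(U')\,\partial_x\Big(\sum_\sigma\sigma D_e\Big)\dd x=\frac1\nu,\]
because $\sum_\sigma\sigma D_e=-\chi_e\sgn(\lambda_1)/\nu$. By Proposition~\ref{p:class}, $p_e=1/2$. So $Y$ is a standard Brownian motion on a circle of length $2\sum_z\ell_z$, and the position marginal of $\mu_\ep$ converges to
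\[\frac{\sum_{z\in\C}|U''(z)|^{-1}\delta_z}{\sum_{z\in\C}|U''(z)|^{-1}}.\]
To leading order, the mean transition times are proportional to $\nu$ and depend on $U$ only through its curvatures at the critical points.

\subsection{A valley with many wells}

Let $U_1$ be any Morse function on $\T$, with $2n$ critical points. For $A>\|U_1''\|_\infty$, set
\[U_*(x)=U_1(x_1)+A\sum_{k=2}^d(1-\cos x_k),\qquad x=(x_1,x_\perp).\]
A potential that is $C^2$-close to $U_*$ has $2n$ critical points $z_1,\dots,z_{2n}$ near the circle $\{x_\perp=0\}$. They are alternately minimizers and index-1 saddle points, and there is no other local minimizer.

\begin{thm}\label{t:valley}
Let $U$ satisfy Assumption~\ref{a:gen} and be close enough to $U_*$ in $C^2$. Consider the original ISP, given by \eqref{e:H} everywhere. The position marginal of $\mu_\ep$ converges to $\sum_iw_i\delta_{z_i}$, with all $w_i>0$. For $i\ne j$ and $a\in(0,1)$, there is $C_{i,j,a}\in(0,\infty)$ such that
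\[\E_{z_i}\tau_{z_j,a}\sim C_{i,j,a}\log^2(1/\ep).\]
\end{thm}

\begin{proof}
Let $\mathcal T_\delta=\{|x_\perp|\le\delta\}$, with $\delta$ small and $A\cos\delta>\|U_1''\|_\infty$. In this tube, $\lambda_2>|\lambda_1|$ and $v_1$ is close to the first coordinate axis. Both fields strictly decrease $|x_\perp|$ on $\mathcal T_\delta\setminus\mathcal T_{\delta/4}$. We first find the graph for the field \eqref{e:reg}, with $r_*$ so small that it agrees with \eqref{e:H} on $\mathcal T_\delta$ and near $\C$.

Along $H_\sigma$, the gradient $g=\na U$ solves a linear equation whose matrix is close to $\mathrm{diag}(\sigma U_1'',-A\cos x_2,\dots,-A\cos x_d)$. So the ratio $|g_\perp|/|g_1|$ decreases when it equals $1/2$, and the set
\[\mathcal R=\{x\in\mathcal T_\delta\setminus\C:\ |g_\perp|\le|g_1|/2\}\]
is invariant. It avoids the cross-section of the tube through $z_i$, where $|g_\perp|\ge c|x-z_i|$ while $|g_1|/|x-z_i|$ is small. These cross-sections cut $\mathcal R$ into invariant sets $\mathcal R_1,\dots,\mathcal R_{2n}$, with $\mathcal R_i$ between $z_i$ and $z_{i+1}$ (indices modulo $2n$). The two branches issued from $z_i$ lie in $\mathcal R_{i-1}$ and $\mathcal R_i$.

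A vertex $K$ meets $\mathcal T_\delta$ by Lemma~\ref{l:acc}, so it lies in $\mathcal T_\delta$ by minimality. It contains a branch, so it lies in some $\mathcal R_i$. There, $\dot x_1$ has the sign of $\sigma g_1$ and $|\dot x_1|\asymp|g|$. Hence the two orbits of a point of $K$ converge, one to $z_i$ and the other to $z_{i+1}$. They do so with $|\xi|\ge c|y|$, so that $\Theta\to0$. By Proposition~\ref{p:flux}, the two ends facing $\mathcal R_i$ are attached to $K$.

Thus each $\mathcal R_i$ contains exactly one vertex, the edges of $z_1,\dots,z_{2n}$ form a cycle, and all the other ends are loose. From any point, $Y$ reaches this cycle, on which it is an irreducible diffusion. So all parts of Corollary~\ref{c:3} apply, and the theorem holds for the regularised process.

Because of the inward drift, a process started in $\mathcal T_{\delta/2}$ stays in $\mathcal T_\delta$ up to time $L^3$ with probability tending to $1$, uniformly. The same is true for $\mathcal T_{\delta/4}$ and $\mathcal T_{\delta/2}$. As long as they stay in $\mathcal T_\delta$, the original and regularised processes have the same law. So $\tau_{z_j,a}/L^2$ has the same limit in law for both. For the original process, \eqref{e:hit} shows that $\mathcal T_{\delta/4}$ is reached from anywhere in mean time $O(L^2)$. With \eqref{e:tail} for the regularised process, this gives uniform integrability, hence the asymptotics of the mean.

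It also gives $\mu_\ep(x\in\mathcal T_{\delta/2})\to1$. The stationary original process can therefore be coupled with a regularised one up to time $L^3$, with probability tending to $1$. Since $\mu_\ep(W)$ is bounded, the limit points are stationary graph Brownian motions, which identifies the limit of $\mu_\ep$.
\end{proof}

\end{document}
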